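# Rate-Optimal Bandit Control of Unknown Linear Systems via Dueling Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online control of a linear system under adversarial disturbances and convex costs, when the dynamics are *unknown* and only the *value* of the incurred cost is observed. We reduce this problem to a convex bandit whose feedback is biased by the error of a pilot model. We then show that a learner who randomizes between deliberately perturbed models pays only a second-order price for this bias. As a result, the minimax regret is $\tilde\Theta(T^{3/5})$ for smooth convex costs, and $\tilde\Theta(T^{(p+1)/(2p+1)})$ for smoothness degree $p\in[1,2]$. The guarantee covers partial observations, costs on the hidden state and non-linear policy features. The upper bound is information-theoretic.

## 1 Introduction

Nonstochastic control (Agarwal et al., 2019) treats the control of a linear system as an online learning problem. Disturbances and convex costs are arbitrary, and the controller competes with the best policy in hindsight. Regret of order $\sqrt T$ is attainable if the system is known and each cost function is revealed after the round. In many applications neither condition holds.

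We consider a system with state $z_t$, input $u_t$ and output $y_t$,
$$z_{t+1}=Az_t+Bu_t+w_t,\qquad y_t=Cz_t+w_t',\tag{1}$$
where $A,B,C$ are unknown. An adversary fixes the disturbances $w_t,w_t'$ and the convex costs $c_t$. The learner sees the outputs and the numbers $c_t(z_t,u_t)$, and nothing else.

Gradu et al. (2020) studied this problem with a fully observed state and proved regret $\tilde O(T^{3/4})$. The optimal rate has remained open. The difficulty is that the cost is convex in the parameters of a policy that acts on the *disturbances*, and recovering the disturbances requires a model. If the model has error $\delta$, the recovered signal contains a trace of the learner's own inputs, and the observed cost is convex only up to order $\delta$. Accuracy $\delta$ takes $\delta^{-2}$ rounds of excitation. A plug-in analysis therefore pays $\delta^{-2}+T\delta\ge T^{2/3}$, whichever bandit algorithm it uses.

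**Contributions** We determine the minimax regret up to logarithmic factors in $T$. It is $T^{3/5}$ for smooth costs and $T^{2/3}$ for Lipschitz costs. The main result is the upper bound (Theorem 2), which has two parts. One is a reduction to a memoryless convex bandit in which the model is part of the action. The other is a learner for this bandit that compares two opposite perturbations of the model using a tilted coin. Whenever the bias could mislead this learner, it either gains information or lowers its cost. To certify the exponent, we also adapt the lower bound of Dekel et al. (2014).

### 1.1 Motivating Examples

**Unmeasured Performance Variables** An industrial process is often scored by a scalar, such as a loss of yield, that depends on states without a sensor. Counterfactual costs cannot be evaluated in this case. Our costs may depend on the hidden state, whose dimension does not enter the bound.

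**Feedforward with a Contaminated Reference** In active noise control, a loudspeaker is driven by a filtered microphone signal, and the microphone also picks up the loudspeaker. Subtracting this contribution requires a model of the acoustic path. The remainder is the bias that we study.

**Semidefinite Costs** Tracking a few outputs with a penalty on input changes gives a smooth cost that is not strongly convex. The known $\sqrt T$ bounds for adversarial disturbances and bandit feedback do not apply to it.

### 1.2 Related Work

For unknown systems and fully revealed costs, Hazan et al. (2020) and Simchowitz et al. (2020) obtain regret $\tilde O(T^{2/3})$. This improves to $\tilde O(\sqrt T)$ for strongly convex, smooth costs (Simchowitz, 2020) or stochastic disturbances (Plevrakis and Hazan, 2020; Cassel et al., 2022). For known systems and bandit feedback, Cassel and Koren (2020) obtain $\tilde O(T^{3/4})$ for convex costs and $\tilde O(T^{2/3})$ for smooth costs. Strong convexity together with smoothness again permits $\tilde O(\sqrt T)$ (Sun et al., 2023; Sun and Lu, 2024). For smooth costs, our bound is below both $T^{2/3}$ results, although the learner has less information than in either.

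Our bandit analysis uses minimax duality (Bubeck et al., 2015), the information ratio (Russo and Van Roy, 2016) and the exploratory distributions of Lattimore (2020). Bakhtiari et al. (2026) recently improved the dimension dependence for convex bandits. We do not optimize this dependence.

Several other devices have precedents. Kirschner and Krause (2021) randomize between two actions to extract their difference from a single confounded observation, and combine this with information-directed sampling. We apply such a comparison to pairs of models. Tilting the sampling distribution to create a negative regret term appears in Bubeck et al. (2019). Playing in blocks to handle memory is due to Arora et al. (2012). Replacing a confidence set by the vertices of a cross-polytope goes back to Dani et al. (2008), and Cassel et al. (2022) use it in control.

## 2 Setting

In round $t=1,\dots,T$, the learner observes $y_t\in\mathbb R^{d_y}$, chooses $u_t\in\mathbb R^{d_u}$ and observes $c_t(z_t,u_t)$. The initial state, disturbances and costs are fixed in advance. Let $z_t^0$ and $v_t$ be the state and output of (1) under zero input. With $G_i=CA^{i-1}B$,
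$$z_t=z_t^0+\sum_{i\ge1}A^{i-1}Bu_{t-i},\qquad y_t=v_t+\sum_{i\ge1}G_iu_{t-i},$$
where all signals vanish for $t\le0$.

Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and let $\Phi:(\mathbb R^{d_y})^m\to\mathbb R^{d_u\times d}$ be a known feature map. For a sequence $r$, write $\Phi_t(r)=\Phi(r_{t-m+1},\dots,r_t)$. The policy $x\in\mathcal X$ plays $u_t^x=\Phi_t(v)x$ and produces states $z_t^x$. Linear features give the disturbance-response policies of Simchowitz et al. (2020). The regret is
$$R_T=\mathbb E\sum_{t=1}^Tc_t(z_t,u_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tc_t(z_t^x,u_t^x).$$

We assume the following for known $\kappa\ge1$ and $p\in[1,2]$.

a) The system is stable: $\|A^{i-1}B\|$ and $\|G_i\|$ are at most $\kappa e^{-i/\kappa}$. Further, $\|z_t^0\|\le\kappa$ and $\|v_t\|\le1$.

b) The map $\Phi$ and its first two derivatives have norm at most $\kappa$ when all $m$ arguments have norm at most 2. Larger arguments are projected onto this ball before $\Phi$ is applied.

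c) Each $c_t$ is convex, with a fixed choice of subgradients $\nabla c_t$. For all $R\ge1$ and all $a,b$ of norm at most $R$,
$$|c_t(a)|\le\kappa R^2,\quad\|\nabla c_t(a)\|\le\kappa R,\quad c_t(b)-c_t(a)-\langle\nabla c_t(a),b-a\rangle\le\kappa R\|b-a\|^p.$$

The case $p=2$ covers smooth costs, including convex quadratics. The case $p=1$ requires no smoothness.

**Notation** We write $\tilde O(\alpha)$ for a quantity whose norm is at most $\alpha$ times a fixed polynomial in $\kappa,m,d,d_u,d_y$ and $\log T$. Let $H=m+\lceil\kappa\log T\rceil$ and $D=Hd_ud_y$. We identify $\theta\in\mathbb R^D$ with a filter of $H$ matrices and write $(\theta*a)_t=\sum_{i=1}^H\theta_ia_{t-i}$. The norm $\|\theta\|_1$ is entrywise. For an input sequence $a$, define
$$f_t(a)=c_t\Big(z_t^0+\sum_{i=1}^HA^{i-1}Ba_{t-i},\;a_t\Big).$$
This is a convex function of the window $(a_{t-H},\dots,a_t)$. For inputs of size $\tilde O(1)$, it equals the true cost up to $\tilde O(1/T)$, its value and subgradient are $\tilde O(1)$, and
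$$f_t(b)=f_t(a)+\langle\nabla f_t(a),b-a\rangle+\tilde O(\|b-a\|^p).\tag{2}$$
Norms and inner products of sequences refer to this window.

## 3 Reduction to Biased Convex Bandits

We first define the target of the reduction. Fix $0<\delta\le h\le1$ and $\varepsilon\ge0$, and let $\mathcal Z=\{\pm he_i:i\le D\}$. An instance of the *biased convex bandit* consists of convex 1-Lipschitz functions $F_k:\mathcal X\to[0,1]$, arbitrary maps $g_k:\mathcal X\to\mathbb R^D$ with $\|g_k(x)\|\le1$, and a vector $\Delta$ with $\|\Delta\|_1\le\delta$. All are fixed in advance and unknown.

In round $k\le n$, the learner chooses $(x_k,\zeta_k)\in\mathcal X\times\mathcal Z$ and observes a bit $o_k$. Its conditional mean is also part of the instance. It may be any function of the current action and the earlier actions and bits that satisfies
$$\big|\,\mathbb E[o_k\mid\text{history},x_k,\zeta_k]-F_k(x_k)-\langle g_k(x_k),\zeta_k-\Delta\rangle\big|\le\varepsilon.\tag{3}$$
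The regret is
$$\mathcal R_n=\mathbb E\sum_{k=1}^n\big(F_k(x_k)+\langle g_k(x_k),\zeta_k\rangle\big)-\min_{x\in\mathcal X}\sum_{k=1}^nF_k(x).\tag{4}$$

In our application, $\Delta$ is the error of a pilot model, $\zeta_k$ is a deliberate perturbation of that model, and $g_k$ is the sensitivity of the cost to the model. We set
$$\tau=\lceil T^{1/(2p+1)}\rceil,\qquad h=1/\tau,\qquad\delta=h^{(p+1)/2}.$$
If $T=\tilde O(1)$, playing zero already has regret $\tilde O(1)$. We may therefore assume that $\tau\ge200H$, that the $\tilde O(h)$ terms below are at most 1, and that the horizon contains the warm-up and at least six of the periods defined next. Note that $1/T=O(h^2)$.

**Pilot Model** For $H+N$ rounds, play independent uniform vectors from $\{\pm1\}^{d_u}$. For $i\le H$, set $\hat G_i=\frac1N\sum_{t=H+1}^{H+N}y_tu_{t-i}^\top$. Since $v$ is fixed, $\mathbb E\hat G_i=G_i$. Changing one input changes each entry of $\hat G_i$ by $\tilde O(1/N)$. By McDiarmid's inequality and a union bound over the $D$ entries, some $N=\tilde O(\delta^{-2})$ ensures that
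$$\Delta=(G_i-\hat G_i)_{i\le H}\quad\text{satisfies}\quad\|\Delta\|_1\le\delta$$
with probability at least $1-1/T$. All our inputs will be $\tilde O(1)$, so a failure contributes $\tilde O(1)$ to the regret. From now on we condition on a successful warm-up. The learner can compute the residual
$$r_t=y_t-(\hat G*u)_t=v_t+(\Delta*u)_t+\tilde O(1/T).\tag{5}$$

**Random Cross-Fading** An abrupt change of policy can incur a constant cost, so we fade from one policy to the next over $\tau$ rounds. The fades start at random times. This lets us measure a policy on its own at almost any time at which it may be active.

Let $\ell=\lceil\log T\rceil+3$ and $P=(2\ell+3)\tau$. Divide the time after the warm-up into $n$ periods of length $P$, and play zero in the fewer than $P$ remaining rounds. Draw independent $S_1,\dots,S_n$ from $\{\tau,\dots,P-2\tau\}$ with
$$\mathbb P(S_k=j)\propto\exp\big(-|j-(\ell+1)\tau|/\tau\big).$$
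If $t$ is the $j$-th round of period $k$, set
$$\lambda_k(t)=\min\{1,(j-S_k)_+/\tau\},\qquad\lambda_{k-1}(t)=1-\lambda_k(t),$$
and set all other weights to zero. Thus $\lambda_k$ rises in period $k$ and falls in period $k+1$.

For $1\le k<n$, number the rounds of these two periods by $j=1,\dots,2P$. Let $\mathcal T_k$ contain those with $4\tau\le j\le2P-3\tau$, and let $Q=|\mathcal T_k|$. Define
$$\bar\lambda_k(t)=\mathbb E\lambda_k(t),\qquad\pi_k(t)=\mathbb P\big(\lambda_k\equiv1\text{ on }[t-\tau,t]\big).$$

**Lemma 1.** *Let $t$ lie in period $k$ or $k+1$, and let $s\in[t-H,t]$. If $t\in\mathcal T_k$, then*
$$0<\bar\lambda_k(t)\le200\,\pi_k(t)\qquad\text{and}\qquad|\bar\lambda_k(s)/\bar\lambda_k(t)-1|\le200Hh.$$
*If $t\notin\mathcal T_k$, then $\bar\lambda_k(s)\le6/T$.*

*Proof.* Let $\Gamma(j)=\mathbb P(S_k\le j)$. For $j\ge2\tau$, the mass of $(j,j+\tau]$ is at most $e$ times that of $(j-\tau,j]$. Hence $\Gamma(j+\tau)\le(1+e)\Gamma(j)$.

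Let $t$ have number $j$, and let $q$ be the probability that $\lambda_k$ is non-zero somewhere on $[t-\tau,t]$. Since $S_{k+1}$ and $P-\tau-S_{k+1}$ have the same law,
$$\pi_k(t)=\Gamma(j-2\tau)\,\Gamma(2P-j-\tau),\qquad q\le\Gamma(j)\,\Gamma(2P-j+\tau).$$
For $t\in\mathcal T_k$, this gives
$$0<\pi_k(t)\le\bar\lambda_k(t)\le q\le(1+e)^4\pi_k(t)\le200\,\pi_k(t).$$
The weights change by at most $h$ per round, so $|\bar\lambda_k(s)-\bar\lambda_k(t)|\le Hhq$. This proves the first two claims. For $t\notin\mathcal T_k$,
$$\bar\lambda_k(s)\le q\le\Gamma(4\tau)\le\frac{(3\tau+1)e^{3-\ell}}{(2\tau+1)/e}\le\frac6T.\qquad\square$$

**Control Law** The weight $\lambda_k$ carries a pair $(x_k,\zeta_k)$, with zero pairs for $k\in\{0,n\}$. Let $\hat u_s^k=\Phi_s(r)x_k$. We play
$$u_t=\mu_t\sum_k\lambda_k(t)\,\Phi_t\big(r-\eta_t*u-\zeta_k*\hat u^k\big)\,x_k.\tag{6}$$
The filters are strictly causal, so the right-hand side is available at time $t$. In an ordinary round of period $k$, we set $\mu_t=1$ and $\eta_t=\eta^{(k)}$. The correction $\eta^{(k)}\in\mathcal Z$ is chosen by Exp3 and offsets the effect of $\Delta$ on the incurred cost.

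**Tests** For $1\le k<n$, draw $t_k$ uniformly from $\mathcal T_k$, independently and in advance. Let $E_k$ be the event that $\lambda_k\equiv1$ on $[t_k-\tau,t_k]$. On $E_k$, the rounds $s\in[t_k-H,t_k]$ are *test rounds*, in which we set
$$\mu_s=\bar\lambda_k(s)/\bar\lambda_k(t_k),\qquad\eta_s=0.$$
Test rounds for different $k$ are disjoint. Lemma 1 gives $\mu_t=1+\tilde O(h)$ and $\|u_t\|\le2\kappa$. The result of the test is
$$Y_k=\mathbb 1\{E_k\}\,\frac{\bar\lambda_k(t_k)}{\pi_k(t_k)}\,c_{t_k}(z_{t_k},u_{t_k}).$$
Algorithm 1 collects the steps. Its scale $Z=\tilde O(1)$ is specified after Lemma 3.

> **Algorithm 1: Bandit Control with Dueling Models**
>
> **Input:** two copies of a learner for biased convex bandits, and Exp3 with arms $\mathcal Z$.
>
> 1. Compute the pilot model $\hat G$. Draw all $S_k$ and $t_k$.
> 2. For each period $k=1,\dots,n$:
>    - If $k<n$, obtain $(x_k,\zeta_k)$ from copy $k\bmod2$.
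>    - Obtain $\eta^{(k)}$ from Exp3 and play (6) for $P$ rounds.
>    - Give the total cost of the period, rescaled to $[0,1]$, to Exp3.
>    - If $k>1$, give $o_{k-1}\sim\mathrm{Bernoulli}\big(\frac12+\frac{Y_{k-1}}{4Z}\big)$ to copy $(k-1)\bmod2$.

**Linearization** Let $\bar u_t=\sum_k\lambda_k(t)u_t^{x_k}$. For a policy $x$ and a sequence $a$, define the linear map
$$J_t(x,a)\theta=-\big(\mathrm D\Phi_t(v)[\theta*a]\big)x,$$
where $\mathrm D$ denotes the derivative. It depends on $a$ only through $a_{t-2H},\dots,a_{t-1}$. We abbreviate $J_t(x)=J_t(x,u^x)$ and write $J(x)\theta$ for the sequence $(J_t(x)\theta)_t$.

**Lemma 2.** *In all rounds of the $n$ periods except the first $2H$, and for any choice of corrections from $\mathcal Z$,*
$$u_t=\mu_t\bar u_t+\sum_k\lambda_k(t)\big(J_t(x_k)\zeta_k+J_t(x_k,\bar u)(\eta_t-\Delta)\big)+\tilde O(h^2).$$

*Proof.* By (5), the argument of $\Phi_t$ in (6) is
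$$v-(\eta_t-\Delta)*u-\zeta_k*\hat u^k+\tilde O(1/T).$$
This is within $\tilde O(h)$ of $v$, and so is $r$. Hence $\hat u^k=u^{x_k}+\tilde O(h)$, and $u_s=\bar u_s+\tilde O(h)$ throughout the periods. Expand $\Phi_t$ to first order at $v$. The remainder is $\tilde O(h^2)$. In the first-order terms, replace $u$ by $\bar u$, $\hat u^k$ by $u^{x_k}$, and $\mu_t$ by 1. Each replacement costs $\tilde O(h^2)$. $\square$

We can now identify the bandit instance. With products of sequences taken pointwise, let
$$F_k(x)=\frac1Q\sum_{t\in\mathcal T_k}\bar\lambda_k(t)\,f_t\Big(\frac{\bar\lambda_ku^x}{\bar\lambda_k(t)}\Big),\qquad\langle g_k(x),\theta\rangle=\frac1Q\sum_{t\in\mathcal T_k}\bar\lambda_k(t)\big\langle\nabla f_t(u^x),J(x)\theta\big\rangle.$$
Both are deterministic. The function $F_k$ is convex because $u^x$ is linear in $x$.

Let $\mathcal F_k$ be generated by the interaction before period $k$ and by $(x_k,\zeta_k)$. Since $S_k\ge\tau\ge H$, the test rounds before period $k$ do not depend on $S_k$. Therefore
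$$(S_k,S_{k+1},t_k)\text{ is independent of }\mathcal F_k.\tag{7}$$

**Lemma 3.** *For $1\le k<n$,*
$$\mathbb E[Y_k\mid\mathcal F_k]=F_k(x_k)+\langle g_k(x_k),\zeta_k-\Delta\rangle+\tilde O(h^p).$$

*Proof.* Suppose that $t_k=t$ and that $E_k$ holds. Then $\bar u=u^{x_k}$ on $[t-3H,t]$. On the window $[t-H,t]$, Lemma 2 gives
$$u=\mu u^{x_k}+J(x_k)(\zeta_k-\Delta)+\tilde O(h^2).$$
Both $u$ and $\mu u^{x_k}$ are within $\tilde O(h)$ of $u^{x_k}$. Applying (2) to each of them at $u^{x_k}$,
$$c_t(z_t,u_t)=f_t(\mu u^{x_k})+\big\langle\nabla f_t(u^{x_k}),J(x_k)(\zeta_k-\Delta)\big\rangle+\tilde O(h^p).$$
By (7), the event $\{t_k=t\}\cap E_k$ has conditional probability $\pi_k(t)/Q$. Multiply by this probability and by $\bar\lambda_k(t)/\pi_k(t)$, and sum over $t\in\mathcal T_k$. $\square$

Let $Z=\tilde O(1)$ be a known bound on $|Y_k|$, $|F_k|$, $\|g_k\|$ and the Lipschitz constant of $F_k$. Each copy receives its bit before its next decision. By Lemma 3 and the tower rule, it faces a biased convex bandit with losses $\frac12+\frac{F_k}{4Z}$, sensitivities $\frac{g_k}{4Z}$ and $\varepsilon=\tilde O(h^p)$. It remains to relate (4) to the control cost.

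**Lemma 4.** *For every $x\in\mathcal X$, with $t$ ranging over the $n$ periods,*
$$\mathbb E\sum_t\big(f_t(u)-f_t(u^x)\big)\le Q\,\mathbb E\sum_{k=1}^{n-1}\big(F_k(x_k)+\langle g_k(x_k),\zeta_k\rangle-F_k(x)\big)+\tilde O\big(\sqrt{\tau T}+Th^p\big).$$

*Proof.* The first and last periods contribute $\tilde O(P)$ to each sum over $t$ below. This fits in the error term, so we include or omit them as convenient. We also use $h\le Ph^p$.

*Step 1: removing the model error.* Define the ideal input
$$a_t=\bar u_t+\sum_k\lambda_k(t)J_t(x_k)\zeta_k.$$
Let $K_k(\eta)$ be the cost that period $k$ would have under correction $\eta$, given the actual past. This function is determined before $\eta^{(k)}$ is drawn. With $2D$ arms and adaptively chosen losses in $[0,1]$, Exp3 has expected regret $O(\sqrt{nD\log(2D)})$ against every fixed arm (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). Since $\|\Delta\|_1\le h$, we can write $\Delta=\sum_{\eta\in\mathcal Z}\alpha_\eta\eta$ with fixed convex weights. Hence
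$$\mathbb E\sum_kK_k(\eta^{(k)})\le\mathbb E\sum_k\sum_\eta\alpha_\eta K_k(\eta)+\tilde O(P\sqrt n).$$

For all but $O(H)$ rounds of a period, the window lies inside the period and contains no test round. On such a window, Lemma 2 shows that the input under $\eta$ is $a+\Lambda(\eta-\Delta)+\tilde O(h^2)$. Here $\Lambda$ is a linear map of norm $\tilde O(1)$ that does not depend on $\eta$. Apply (2) at $a$. The linear term vanishes after averaging over $\alpha$. In the other rounds, the input on the window is $a+\tilde O(h)$. Therefore
$$\mathbb E\sum_tf_t(u)\le\mathbb E\sum_tf_t(a)+\tilde O\big(\sqrt{\tau T}+Th^p\big).\tag{8}$$

*Step 2: separating the policies.* For a scalar sequence $\lambda$, define
$$L_t(\lambda;x,\zeta)=\lambda(t)f_t(u^x)+\big\langle\nabla f_t(u^x),\,(\lambda-\lambda(t))u^x+\lambda(t)J(x)\zeta\big\rangle.$$
This expression is *linear* in $\lambda$. We claim that
$$\sum_tf_t(a)\le\sum_t\sum_kL_t(\lambda_k;x_k,\zeta_k)+\tilde O(Th^p).\tag{9}$$
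Let $t$ lie in period $k$. On its window,
$$a=\sum_{j\in\{k-1,k\}}\big(\lambda_j(t)u^{x_j}+b^j\big)+\tilde O(h^2),\qquad b^j=(\lambda_j-\lambda_j(t))u^{x_j}+\lambda_j(t)J(x_j)\zeta_j,$$
and $b^j=\tilde O(h)$. There are three cases.

- The weights are constant on the window. Then they are 0 or 1, and (2) gives error $\tilde O(h^p)$.
- We have $0<\lambda_k(t)<1$. Then both weights are at least $h$, so $b^j/\lambda_j(t)=\tilde O(1)$. Convexity gives
$$f_t(a)\le\sum_j\lambda_j(t)f_t\big(u^{x_j}+b^j/\lambda_j(t)\big)+\tilde O(h^2).$$
By (2), the error in term $j$ is $\tilde O(h^p\lambda_j(t)^{1-p})\le\tilde O(h^p/\lambda_j(t))$. Over one fade, these errors sum to $\tilde O(\tau h^p)$.
- The round is one of at most $H$ rounds at the end of the fade. Then both $f_t(a)$ and $\sum_jL_t(\lambda_j;x_j,\zeta_j)$ equal $f_t(u^{x_k})+\tilde O(h)$.

Each period thus contributes error $\tilde O(Ph^p)$, which proves (9).

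*Step 3: averaging over the schedule.* By (7) and linearity,
$$\mathbb E\,L_t(\lambda_k;x_k,\zeta_k)=\mathbb E\,L_t(\bar\lambda_k;x_k,\zeta_k).$$
For $t\in\mathcal T_k$, Lemma 1 and (2) give
$$L_t(\bar\lambda_k;x,0)=\bar\lambda_k(t)f_t\big(\bar\lambda_ku^x/\bar\lambda_k(t)\big)+\tilde O(h^p).$$
For the other rounds of periods $k$ and $k+1$, Lemma 1 gives $L_t(\bar\lambda_k;x,\zeta)=\tilde O(1/T)$. Outside these periods the expression vanishes. Hence, for all $x\in\mathcal X$ and $\zeta\in\mathcal Z\cup\{0\}$,
$$\sum_tL_t(\bar\lambda_k;x,\zeta)=Q\big(F_k(x)+\langle g_k(x),\zeta\rangle\big)+\tilde O(Ph^p).\tag{10}$$
The mean weights sum to one, so linearity also gives $\sum_kL_t(\bar\lambda_k;x,0)=f_t(u^x)$. Apply (10) to $(x_k,\zeta_k)$ and to $(x,0)$, and combine with (8) and (9). $\square$

## 4 Dueling Models

We now solve the biased convex bandit. The feedback is biased by up to $\delta$, whereas the reduction needs average regret $h^p=\delta^2/h$. For smooth costs these quantities are $T^{-3/10}$ and $T^{-2/5}$, so the bias cannot be treated as negligible misspecification. We first construct a learner for a finitely supported prior over instances, and remove the prior in Section 4.1. Throughout, $n\ge2$.

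**Learning Target** Fix a $1/n$-net $\mathcal X_0\subset\mathcal X$ of size at most $(3n)^d$. Also fix a $1/n$-net of the ball $\{\|\theta\|_1\le\delta\}$ in the $\ell_1$-norm, contained in that ball and of size at most $(3n)^D$. Let $x^\circ$ be a net point nearest to a minimizer of $\sum_kF_k$, and let $\Delta^\circ$ be a net point nearest to $\Delta$. The target $\omega=(x^\circ,\Delta^\circ)$ has entropy at most $(d+D)\log(3n)$.

Let $\mathbb E_k$ denote expectation given the history before round $k$, and write
$$\bar F=\mathbb E_kF_k,\qquad F_\omega=\mathbb E_k[F_k\mid\omega],\qquad\bar g=\mathbb E_kg_k,\qquad g_\omega=\mathbb E_k[g_k\mid\omega].$$

**Exploratory Distribution** We use the following result of Lattimore (2020, Theorem 3), specialized to the unit ball. Let $\mathscr F$ be the class of functions $\mathcal X\to[0,1]$ that are $n$-Lipschitz and $\frac1{4(n+1)}$-strongly convex. There is $\beta=O(d^4\log(nd))$ with the following property. For every $\bar f\in\mathscr F$ and every finitely supported random $f\in\mathscr F$, some probability measure $\rho$ on $\mathcal X$ satisfies
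$$\int\bar f\,d\rho-\mathbb E\min f\le\frac1n+\Big(\beta\,\mathbb E\int(f-\bar f)^2d\rho\Big)^{1/2}.$$

The map $F\mapsto(nF+\|\cdot\|^2)/(n+1)$ sends $\bar F$ and $F_\omega$ into $\mathscr F$. It moves values by at most $1/n$ and shrinks differences. Apply the result to the images, and round $\rho$ to $\mathcal X_0$. Writing $\|\varphi\|_\rho^2=\mathbb E_k\int\|\varphi\|^2d\rho$, we obtain a distribution $\rho$ on $\mathcal X_0$ with
$$\int\bar F\,d\rho-\mathbb E_kF_k(x^\circ)\le\frac4n+\sqrt\beta\Big(\|F_\omega-\bar F\|_\rho+\frac2n\Big).\tag{11}$$

**Tilted Duel** Draw $x_k\sim\rho$ and a uniform index $i\le D$. Then set
$$\zeta_k=\begin{cases}+he_i&\text{with probability }\frac12-\frac14\bar g_i(x_k),\\-he_i&\text{otherwise.}\end{cases}\tag{12}$$
Every element of $\mathcal Z$ has probability at least $1/(4D)$, so the learner probes the sensitivity in all directions. The coin also favors the model that is expected to be cheaper. Let $I_k$ be the mutual information between $\omega$ and $(x_k,\zeta_k,o_k)$, given the realized history.

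**Lemma 5.** *The rule (12) satisfies*
$$\mathbb E_k\big[F_k(x_k)+\langle g_k(x_k),\zeta_k\rangle-F_k(x^\circ)\big]\le\sqrt{2\beta DI_k}+2\sqrt\beta\,\varepsilon+\frac{\beta D\delta^2}{2h}+\frac{4+4\sqrt\beta}n.$$

*Proof.* Let $b_\omega(x,\zeta)$ be the mean of $o_k$ given the history, the target and the action $(x,\zeta)$. Let $\bar b=\mathbb E_kb_\omega$. Given the history, the action is independent of the instance. Pinsker's inequality therefore gives
$$I_k\ge2\,\mathbb E_k\big[(b_\omega-\bar b)^2(x_k,\zeta_k)\big]\ge\frac1{2D}\Big\|\max_{\zeta\in\mathcal Z}|b_\omega-\bar b|(\cdot,\zeta)\Big\|_\rho^2.\tag{13}$$

For $\theta\in\mathbb R^D$, define
$$\psi_\omega(x,\theta)=F_\omega(x)+\langle g_\omega(x),\theta-\Delta^\circ\rangle,\qquad\bar\psi(x,\theta)=\mathbb E_k\psi_\omega(x,\theta).$$
Both are affine in $\theta$, and the slope of $\bar\psi(x,\cdot)$ is $\bar g(x)$. Since $\Delta^\circ$ is part of $\omega$, condition (3) implies $|b_\omega-\psi_\omega|\le\varepsilon+1/n$ on $\mathcal X_0\times\mathcal Z$. Moreover,
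$$F_\omega(x)-\bar\psi(x,0)=(\psi_\omega-\bar\psi)(x,\Delta^\circ)+\langle\bar g(x),\Delta^\circ\rangle.\tag{14}$$
The point $\Delta^\circ$ lies in the convex hull of $\mathcal Z$. The first term on the right is therefore at most $\max_{\zeta\in\mathcal Z}|\psi_\omega-\bar\psi|(x,\zeta)$ in absolute value. The second is at most $\delta\|\bar g(x)\|$. The mean minimizes the expected squared deviation, so (13) yields
$$\|F_\omega-\bar F\|_\rho\le\|F_\omega-\bar\psi(\cdot,0)\|_\rho\le\sqrt{2DI_k}+2\varepsilon+\frac2n+\delta\|\bar g\|_\rho.\tag{15}$$

The tilt gives $\mathbb E_k[\zeta_k\mid x_k]=-\frac h{2D}\bar g(x_k)$, and hence
$$\mathbb E_k\langle g_k(x_k),\zeta_k\rangle=-\frac h{2D}\|\bar g\|_\rho^2.$$
Add this to (11) and insert (15). The claim follows from
$$\sqrt\beta\,\delta\|\bar g\|_\rho-\frac h{2D}\|\bar g\|_\rho^2\le\frac{\beta D\delta^2}{2h}.\qquad\square$$

**Computational Complexity** Apart from its calls to the bandit learner, Algorithm 1 runs in polynomial time. The prior-free learner below comes from a minimax theorem, and we do not know an efficient implementation of it.

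### 4.1 Regret Bounds

We begin with the guarantee for the bandit problem.

**Theorem 1.** *There is a learner that satisfies, on every instance of the biased convex bandit,*
$$\mathcal R_n\le O\Big(\sqrt{\beta D(d+D)\,n\log n}+\sqrt\beta\,n\varepsilon+\beta D\,\frac{n\delta^2}h\Big),\qquad\beta=O(d^4\log(nd)).$$

The bias enters as $n\delta^2/h$ in place of $n\delta$. It thus helps to perturb the model by much more than its statistical error. The limit on $h$ comes from the linearization error $\varepsilon=\tilde O(h^p)$. Together with the reduction, we obtain the main result.

**Theorem 2.** *Under assumptions a)–c), with unknown dynamics and bandit feedback, Algorithm 1 with the learner of Theorem 1 satisfies*
$$R_T\le\mathrm{poly}(\kappa,m,d,d_u,d_y,\log T)\;T^{\frac{p+1}{2p+1}}.$$
*In particular, $R_T\le\tilde O(T^{3/5})$ for smooth convex costs.*

The usual benchmark is a special case. A stabilizing linear output-feedback controller, static or dynamic, produces inputs $u_t=\sum_{i\ge0}M_iv_{t-i}$ with exponentially decaying $M_i$ (Simchowitz et al., 2020).

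**Corollary 1.** *Under a) and c), regret $\mathrm{poly}(\kappa,d_u,d_y,\log T)\,T^{(p+1)/(2p+1)}$ is attainable against all linear controllers with $\|M_i\|\le\kappa e^{-i/\kappa}$.*

*Proof of Theorem 1.* Fix a finitely supported prior and use the rule (12). Replacing the best action by $x^\circ$ changes the regret by at most 1. By the chain rule,
$$\mathbb E\sum_kI_k\le(d+D)\log(3n).$$
Summing Lemma 5 and applying the Cauchy–Schwarz inequality gives the stated bound for the Bayesian regret.

The actions lie in the finite set $\mathcal X_0\times\mathcal Z$ and the observations are bits, so there are finitely many deterministic strategies. Each instance defines a bounded vector of regrets indexed by these strategies. The convex hull of these vectors corresponds to the finitely supported priors. By the minimax theorem, a single mixture of strategies satisfies the bound on every instance. The mixture can be implemented by drawing each action afresh from its conditional law given the history. $\square$

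*Proof of Theorem 2.* The warm-up, the leftover rounds and the truncation of the memory cost $\tilde O(\delta^{-2}+P)$. By Lemma 3, Theorem 1 applies to each copy with $\varepsilon=\tilde O(h^p)$. Since $\delta^2/h=h^p$, each copy has regret $\tilde O(\sqrt n+nh^p)$. The expected sum over $k$ in Lemma 4 is at most $4Z$ times the sum of the two regrets. With $Q=\tilde O(\tau)$ and $n\le T/\tau$,
$$R_T\le\tilde O\big(\tau^{p+1}+\sqrt{\tau T}+T\tau^{-p}\big).$$
All three terms are of order $T^{(p+1)/(2p+1)}$. $\square$

*Proof of Corollary 1.* Truncating the controller after $m=\lceil\kappa\log T\rceil$ taps changes its total cost by $\tilde O(1)$. The truncated taps lie in a Frobenius ball of radius $\tilde O(1)$ in dimension $d=md_ud_y$. Rescale this ball to $\mathcal X$. The resulting linear feature map satisfies b) after increasing $\kappa$ by a polynomial factor, and Theorem 2 applies. $\square$

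The exponent cannot be improved. The proof uses the multi-scale random walk of Dekel et al. (2014) as the disturbance.

**Theorem 3.** *There are universal constants $\kappa,c>0$ with the following property. For every $p\in[1,2]$, every sufficiently large $T$ and every learner, some instance satisfying a)–c) with $d=d_u=m=1$ and $d_y=3$ has*
$$R_T\ge c\,T^{\frac{p+1}{2p+1}}/\log^2T.$$

*Proof.* Let $\sigma\in\{\pm1\}$ and $b=\lfloor\log_2T\rfloor+1$, and set $\gamma=(28800\,b^3T)^{-p/(2p+1)}\le1/8$. Take $z_1=(0,0,1)$, $y_t=z_t/2$ and
$$z_{t+1}=(\sigma\gamma u_t+W_t,\;u_t,\;1),\qquad c_t(z,u)=z^{(1)}+|u-z^{(2)}|^p+(|u|-1)_+^2.$$
With $\Phi(v)=2v^{(3)}$, the policy $x$ is the linear feedback $u_t=xz_t^{(3)}=x$. Assumptions a)–c) hold with a universal $\kappa$ if $|W_t|\le1$. The observed cost is a known function of $(y_t,u_t)$ and carries no further information.

Let $2^i$ be the largest power of two dividing $t$. Call $i$ the *level* of $t$ and $t^-=t-2^i$ its *parent*. Set $W_0=0$ and $W_t=W_{t^-}+\xi_t$, with independent $\xi_t\sim\mathcal N(0,(10b)^{-2})$. Each $W_t$ is a sum of at most $b$ increments, so
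$$\mathbb P\big(\max_{t\le T}|W_t|>1\big)\le2Te^{-50b}\le1/8.$$
The instance uses $W_t$ clipped to $[-1,1]$.

Let $T'=T-1$ and $u_0=0$. Let $\tilde u_t$ be $u_t$ clipped to $[-1,1]$, and define
$$V=\sum_{t\le T'}\big(|u_t-u_{t-1}|^p+(u_t-\tilde u_t)^2\big).$$
Since $\gamma|u_t-\tilde u_t|\le\frac12(u_t-\tilde u_t)^2+\frac12\gamma^2$, the realized regret against $x=-\sigma$ is at least
$$\gamma\sum_{t\le T'}(1+\sigma\tilde u_t)+\frac V2-\frac{\gamma^2T'}2-1.$$
Let $E=\{V\le\gamma T',\ \sum_{t\le T'}\tilde u_t<0\}$. The first two terms are non-negative. Their sum is at least $\gamma T'/2$ on $E^c$ if $\sigma=1$, and on $E$ if $\sigma=-1$. The expected regrets for the two signs therefore add up to at least
$$\frac{\gamma T'}2\big(\mathbb P_+(E^c)+\mathbb P_-(E)\big)-\gamma^2T'-2.\tag{16}$$

Consider the unclipped walk. Stop the experiment as soon as an input makes the running value of $V$ exceed $\gamma T'$, before its effect is observed. The stopped experiment determines $E$. The observations $O_t=\sigma\gamma u_t+W_t$ satisfy
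$$O_t-O_{t^-}=\sigma\gamma(u_t-u_{t^-})+\xi_t.$$
By the chain rule, the relative entropy between the two signs is $200\,b^2\gamma^2\,\mathbb E_+\sum_t(u_t-u_{t^-})^2$, where the sum runs over the observed rounds.

The intervals $(t^-,t]$ of level $i$ are disjoint, and there are at most $T'/2^i$ of them. Also $(\tilde u_t-\tilde u_{t^-})^2\le\min\{4,\,2|u_t-u_{t^-}|^p\}$. Hölder's inequality and the stopping rule give
$$\sum_{t\text{ of level }i}(\tilde u_t-\tilde u_{t^-})^2\le\min\big\{4T'2^{-i},\;2\cdot2^{i(p-1)}\gamma T'\big\}\le4\gamma^{1/p}T'.$$
There are at most $b$ levels, and each round is the parent of at most $b$ rounds. Thus
$$\sum_t(u_t-u_{t^-})^2\le12b\gamma^{1/p}T'+3(b+1)\gamma T'\le18b\gamma^{1/p}T.$$
The relative entropy is at most $3600\,b^3\gamma^{2+1/p}T=1/8$, so the total variation distance is at most $1/4$.

Clipping the walk changes each probability by at most $1/8$. Hence $\mathbb P_+(E^c)+\mathbb P_-(E)\ge1/2$, and (16) is at least $\gamma T'/8-2$. Some sign and some realization of the disturbances attain half of this value. $\square$

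### 4.2 A Connection to Orthogonal Estimation

In semiparametric statistics, the error of a nuisance estimate has only a second-order effect if the objective is *orthogonal*, that is, insensitive to the nuisance to first order (Chernozhukov et al., 2018). The pilot model is a nuisance estimate, and Theorem 1 has a similar form. It assumes no orthogonality, however, and the learner need not be able to correct the bias.

For example, let $d=D=1$, $\Delta=\pm\delta$, $F_k(x)=\frac12+\frac14\Delta x$ and $g_k(x)=\frac14x$. With $\varepsilon=0$, the feedback has mean $\frac12+\frac14x\zeta$ for both signs of $\Delta$. Every learner therefore has regret at least $n\delta/4$ on the losses $F_k$ alone, for one of the two signs. Yet the action $(x,\zeta)=(1,-h)$ gains $h/4$ per round through the second term of (4).

Identity (14) shows that this is the general situation. The part of the sensitivity that varies with the target is revealed by the duel. The predictable part $\bar g$ can hide information, but it also points to a model under which the controller is cheaper.

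## 5 Conclusion

We showed that bandit control of an unknown stable linear system under adversarial disturbances has minimax regret $\tilde\Theta(T^{(p+1)/(2p+1)})$. Random cross-fading reduces the problem to a memoryless convex bandit, and a tilted duel between perturbed models makes the error of the pilot estimate a second-order effect. The bounds concern expected regret against an oblivious adversary. A polynomial-time learner with the same rate and the optimal dependence on the dimensions remain open.
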